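\documentclass[11pt]{article}
\usepackage{fullpage,times,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{caption}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\calX}{\mathcal{X}}
\allowdisplaybreaks

\begin{document}

\title{\bf Approximate Equilibria in Balanced Jump Schelling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a modified Schelling game, agents of $k$ types occupy the nodes of a graph. Each agent may jump to an empty node, and her utility is the number of her neighbors of the same type divided by the size of her neighborhood, herself included. Kanellopoulos, Kyropoulou and Voudouris asked whether such games always have an equilibrium when $k\geq 2$. We show that they do not. For balanced games, in which all types have the same size, we determine up to a constant factor how much stability can be guaranteed. On every graph, there is an assignment in which no agent can multiply her utility by more than $O(k)$, and it can be computed in expected polynomial time. A factor of $\Omega(k)$ is necessary in the worst case. In particular, balanced games with a fixed number of types always have constant-factor approximate equilibria. The same tight bound holds for the classical utility function. For unbalanced games we obtain the factor $O(n/s)$, where $n$ is the number of agents and $s$ is the size of the smallest type.
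\end{abstract}

\section{Introduction}

The segregation model of \citet{schelling} describes a city whose residents belong to different groups and move whenever too few of their neighbors belong to their own group. Its conclusions concern the placements at which this movement stops. In the game-theoretic versions of the model \citep{chauhan,agarwal}, the city is an arbitrary graph, the residents are strategic agents who jump to empty nodes, and these placements are the pure Nash equilibria.

Equilibria are known to exist only in special cases. With the classical utility function, which is the fraction of friends among the neighbors of an agent, they can fail to exist even on trees \citep{agarwal}. \citet{modified} proposed {\em modified Schelling games}, in which an agent counts herself in the size of her neighborhood. They proved that equilibria exist when there is one type, and obtained tight price of anarchy bounds for several types, mostly for {\em balanced} games, in which the types have equal sizes. Their main open question was whether equilibria always exist with two or more types.

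Behind this question lies a broader one: {\em how stable can a population be made, if we know nothing about the graph?} A standard measure is the smallest $\alpha$ for which some assignment lets no agent multiply her utility by more than $\alpha$. A simple potential argument gives a factor linear in the number of agents or in the maximum degree. We show that, in balanced games, the worst-case answer depends only on the number of types.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & \multicolumn{2}{c}{balanced games} & arbitrary type sizes\\
utility & lower bound & upper bound & upper bound\\
\midrule
modified & $>\max\{1,k/4\}$ & $O(k)$ & $O(n/s)$\\
classical & $>k/2$ & $O(k)$ & $O(n/s)$\\
\bottomrule
\end{tabular}
\caption{The factor $\alpha$ for which $\alpha$-approximate equilibria are guaranteed on arbitrary graphs. There are $n$ agents of $k\geq2$ types, and the smallest type has $s$ agents.}
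\label{tab:results}
\end{table}

\subsection*{Our setting and contribution}

We study jump games with $k$ types in which all agents are strategic. We first answer the question of \citet{modified} in the negative: for every $k\geq 2$, some balanced modified Schelling game has no equilibrium (Theorem~\ref{thm:exact}). For $k\geq4$, even a factor of $k/4$ cannot be guaranteed (Theorem~\ref{thm:lower}).

Our main result is an upper bound of the same order. {\em Every balanced game, on every graph, has an $O(k)$-approximate equilibrium, which can be computed in expected polynomial time} (Theorem~\ref{thm:main}). More generally, the factor is $O(n/s)$ when each type contains at least $s$ of the $n$ agents. The result also holds for the classical utility function, with any tolerance threshold. As far as we know, for either utility function with at least two types, it is the first multiplicative stability guarantee on arbitrary graphs that is independent of the degrees and of the size of the population. The hidden constant is very large, and we have not tried to optimize it. Table~\ref{tab:results} summarizes the bounds.

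The proof has to reconcile three requirements. An agent with no adjacent friend must have no way to obtain one, since her gain would be unbounded. Agents with many neighbors should have an $\Omega(1/k)$ fraction of friends, already at degree $\Theta(k)$, where a random assignment fails for a constant fraction of the nodes. Finally, the size of every type is prescribed exactly. We pack the graph with small stars, and distribute the stars among the types by repeated splitting. Each split may amplify earlier errors by a constant factor, but the errors made in early splits are small enough to absorb this. Either the resulting classes can host almost everybody, or they allow us to occupy all nodes of large degree, after which simple dynamics finish the job.

\subsection*{Related work}

\citet{chauhan} and \citet{echzell} studied the convergence of improving moves in Schelling games. \citet{agarwal} showed that classical jump games have equilibria on stars and on graphs of maximum degree two, but not on all trees. \citet{kreisel} proved that deciding existence is NP-hard even when all agents are strategic. These negative results concern exact equilibria under the classical utility function. \citet{tolerance} considered agents who partly tolerate other types, and \citet{bullinger} gave welfare guarantees that do not require stability. \citet{deligkas} showed that jump-stable assignments exist when all utilities are increasing functions of the number of neighbors, a setting that contains modified games with one type.

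Our proof is also related to graph partitioning under degree constraints. \citet{mawu} proved that every graph has a bisection in which each node of degree $d$ has $d/4-o(d)$ neighbors in its own part, and extended this to several parts. Their guarantees are asymptotic in the degree for fixed proportions of the parts. We need a bound that is uniform in $k$ and also serves the nodes of small degree. A single split in our construction (Lemma~\ref{lem:split}) follows their scheme of a random tripartition, greedy peeling, and a reserve that corrects the sizes. We adapt this scheme to stars, and give an invariant under which it can be iterated with only a constant total loss. The rule by which our stars exchange leaves is familiar from semi-matchings \citep{harvey}.

\section{Preliminaries}

There are $n$ agents, partitioned into $k$ {\em types} of sizes $n_1,\dots,n_k$. Two agents are {\em friends} if they have the same type, and {\em enemies} otherwise. We write
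\[
s=\min_{\ell\in[k]}n_\ell \qquad\text{and}\qquad \kappa=n/s\geq k .
\]
The game is {\em balanced} if all types have size $s$, in which case $\kappa=k$. The {\em topology} is a simple connected graph $G=(V,E)$ with $|V|>n$. An {\em assignment} $\vv$ places the agents at distinct nodes. If agent $i$ is adjacent to $x$ agents, of which $f$ are her friends, then her utility in the {\em modified $k$-Schelling game} is
\[
u_i(\vv)=\frac{f}{1+x}.
\]
Let $(z,\vv_{-i})$ be the assignment obtained when $i$ jumps to an empty node $z$. For $\alpha\geq1$, agent $i$ is {\em $\alpha$-stable} if $u_i(z,\vv_{-i})\leq\alpha\, u_i(\vv)$ for every empty node $z$. In particular, an agent with utility at least $1/\alpha$ is $\alpha$-stable. An assignment is an {\em $\alpha$-approximate equilibrium} if all agents are $\alpha$-stable, and an {\em equilibrium} if this holds for $\alpha=1$.

The {\em classical} utility is $\bar u_i(\vv)=f/x$, or $0$ if $x=0$. With a {\em tolerance threshold} $\tau\in(0,1]$, it is replaced by $\min\{\tau,\bar u_i(\vv)\}$.

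\begin{lemma}\label{lem:classical}
An $\alpha$-approximate equilibrium of a modified game is a $2\alpha$-approximate equilibrium for the classical utility with any tolerance threshold.
\end{lemma}

\begin{proof}
We always have $u_i\leq\bar u_i\leq2u_i$. Hence $\bar u_i(z,\vv_{-i})\leq2\alpha\,\bar u_i(\vv)$, and this inequality remains true when both utilities are capped at $\tau$.
\end{proof}

The next lemma uses the edge-counting potential that is standard in this literature \citep{chauhan,modified}.

\begin{lemma}\label{lem:complete}
Suppose that some agents are fixed at distinct nodes. The other agents can be placed in polynomial time so that each of them either is adjacent to a friend, or would have utility $0$ at every empty node. In particular, an $n$-approximate equilibrium can always be computed in polynomial time.
\end{lemma}

\begin{proof}
Place the other agents arbitrarily. As long as one of them has utility $0$ and can obtain positive utility, let her jump. Every such jump increases the number of edges between friends, so there are fewer than $n^2$ jumps. For the last claim, fix nobody and observe that a positive utility is at least $1/n$.
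\end{proof}

\section{Lower Bounds}

In both constructions of this section, the topology consists of a clique, whose nodes we call {\em hubs}, and of {\em pendant} nodes, each adjacent to a single hub. We begin with exact equilibria.

\begin{theorem}\label{thm:exact}
For every $k\geq2$ and every odd $s\geq3$, there is a balanced modified $k$-Schelling game with $s$ agents per type that has no equilibrium.
\end{theorem}

\begin{proof}
Take $n+1$ hubs with one pendant each, and suppose that there is an equilibrium. Some hub $z$ is empty together with its pendant. Let $h$ be the number of agents at hubs, and let $h_\ell$ be the number of those of type $\ell$. We first exclude two configurations.

\medskip\noindent
\underline{An agent of type $\ell$ is at a hub whose pendant hosts an enemy.}
She has utility $\frac{h_\ell-1}{h+1}$ and would get $\frac{h_\ell-1}{h}$ at $z$, so $h_\ell=1$. But then her friends are at pendants of other hubs. They have utility $0$ and would gain by jumping to $z$.

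\medskip\noindent
\underline{An agent of type $\ell$ is at the pendant of an empty hub.}
She has utility $0$. If $h_\ell\geq1$, she would gain by jumping to $z$. Otherwise, all her friends have utility $0$, and any of them would gain by jumping to her hub.

\medskip
Thus, every agent at a pendant has a friend at the adjacent hub. Fix a type $\ell$. Since $s$ is odd, some hub occupied by type $\ell$ has an empty pendant. Since $s\geq3$, another agent of type $\ell$ is at a hub, and she would get $1/2$ at that pendant. Her utility is either $\frac{h_\ell}{h+1}$ or $\frac{h_\ell-1}{h}\leq\frac{h_\ell}{h+1}$. Therefore $h_\ell>h/2$ for every $\ell$, which is impossible for $k\geq2$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $k\geq2$ and $s\geq3$, there is a balanced modified $k$-Schelling game with $s$ agents per type in which every $\alpha$-approximate equilibrium has $\alpha>k/4$. For the classical utility, the same game requires $\alpha>k/2$.
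\end{theorem}

\begin{proof}
Take $q=\lceil n/2\rceil$ hubs with one pendant each. If $n$ is even, give one hub a second pendant. There are $n+1$ nodes, so every assignment leaves exactly one node $z$ empty.

\medskip\noindent
\underline{$z$ is a hub.}
Let $i$ be an agent at a pendant of $z$; she has utility $0$. If she has a friend at a hub, she would get positive utility at $z$. Otherwise, her friends have utility $0$ and would get positive utility at $z$. So, the assignment is not an $\alpha$-approximate equilibrium for any $\alpha$.

\medskip\noindent
\underline{$z$ is a pendant of a hub $y$.}
Let $\ell$ be the type of the agent at $y$. Each of her friends would get modified utility $1/2$ and classical utility $1$ at $z$. Since $s\geq3$, one of these friends is not at a pendant of $y$. Either this friend has utility $0$, or some hub other than $y$ hosts an agent of type $\ell$. The latter agent has at least $q$ neighbors, so both of her utilities are at most $(s-1)/q<2/k$. The bounds follow.
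\end{proof}

\section{An Upper Bound for Arbitrary Graphs}

We now state our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every modified Schelling game with $n$ agents and smallest type of size $s$ has a $(Cn/s)$-approximate equilibrium. Such an assignment can be computed in expected polynomial time.
\end{theorem}

Together with Lemma~\ref{lem:classical} and Theorem~\ref{thm:lower}, this gives the following.

\begin{corollary}
For both the modified and the classical utility, the smallest $\alpha$ such that every balanced jump game with $k\geq 2$ types has an $\alpha$-approximate equilibrium is $\Theta(k)$.
\end{corollary}

We prove the theorem through a sequence of lemmas. Throughout, $A$ is a sufficiently large absolute integer constant. If $s<A^2$, then $n<A^2\kappa$ and Lemma~\ref{lem:complete} suffices. So, we assume that $s\geq A^2$ and set
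\[
D=A\kappa,\qquad M=\lfloor s/A\rfloor\geq\max\{A,\ s/(2A)\}.
\]

\subsection{Packing Stars}

A {\em star} $X$ consists of a {\em center} $c_X$ and at most $M-1$ of its neighbors, called {\em leaves}. It may have no leaves, and it need not be an induced subgraph. It is {\em full} if it has $M$ nodes. Given a family of disjoint stars, let $W$ be the set of their nodes, and let $d(v)$ be the number of neighbors of $v$ in $W$. A node $v\in W$ is {\em heavy} if $d(v)\geq D$, and {\em light} otherwise.

\begin{lemma}\label{lem:stars}
One can compute in polynomial time a family of disjoint stars with $|W|\leq2n+1$ such that:
\begin{itemize}
\item[(S1)] Every leaf is light, and the node of every one-node star is heavy.
\item[(S2)] If $c_X$ is heavy, then it has at most $2|X|$ neighbors in any other star.
\item[(S3)] If $|W|<2n$, then every neighbor of a node outside $W$ is the center of a full star.
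\end{itemize}
\end{lemma}

\begin{proof}
Start with the empty family, and apply the following operations as long as possible.
\begin{enumerate}
\item Suppose that $|W|<2n$ and that some $u\notin W$ has a neighbor $v$ that is not the center of a full star. If $v\notin W$, create the star $\{u,v\}$. If $v$ is a leaf of a star with at least three nodes, detach $v$ and create the star $\{u,v\}$. Otherwise, $v$ is a center or belongs to a two-node star; make it the center and attach $u$.
\item Suppose that a leaf $u$ is heavy. If its star has two nodes and a light center, exchange the roles of these nodes. Otherwise, detach $u$ and make it a one-node star.
\item Suppose that a heavy center $c_X$ is adjacent to a leaf of a star $Y$ with $|Y|\geq|X|+2$. Move this leaf to $X$.
\end{enumerate}
The set $W$ only grows, so heavy nodes stay heavy. No operation creates a light one-node star or a star with more than $M$ nodes. The first operation is applied at most $2n$ times. The other two keep $W$ fixed and decrease the sum of $\sum_X|X|^2$ and the number of heavy leaves. Hence, the process stops after polynomially many steps.

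At the end, (S1) and (S3) hold because the first two operations do not apply. If a heavy center $c_X$ has two neighbors in another star $Y$, then one of them is a leaf, and thus $|Y|\leq|X|+1$. This gives (S2).
\end{proof}

Fix such a family. If $|W|<n$, we add $n-|W|$ isolated {\em dummy} nodes, each forming a light one-node star. They are not part of $W$ and will never host agents. Let $\calX$ be the resulting family, let $N=\max\{n,|W|\}\leq3n$ be its number of nodes, and let $\theta N$ be the number of heavy nodes. Round each number $n_\ell N/n$ up or down to an integer $N_\ell$ so that $\sum_\ell N_\ell=N$. Note that $n_\ell\leq N_\ell\leq3n_\ell$.

\subsection{Distributing the Stars}

Our goal in this subsection is to prove the following lemma.

\begin{lemma}\label{lem:partition}
One can partition $\calX$ in expected polynomial time into $k$ classes, with node sets $V_1,\dots,V_k$, such that for every $\ell\in[k]$:
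\begin{itemize}
\item[(P1)] Every $v\in V_\ell\cap W$ has at least $\max\{1,\ d(v)/(100D)\}$ neighbors in $V_\ell$.
\item[(P2)] $0.999N_\ell\leq|V_\ell|\leq1.001N_\ell$, and $V_\ell$ has at most $(\theta+0.001)N_\ell$ heavy nodes.
\item[(P3)] If $\theta\geq0.9$, then $|V_\ell|=N_\ell$.
\end{itemize}
\end{lemma}

Call a star $X$ {\em needy} if $c_X$ is heavy and $d(c_X)\geq100D(|X|-1)$. By (S1), every node of $W$ other than the center of a needy star has enough neighbors for (P1) inside its own star. So, only the needy stars require attention.

For distinct stars $X$ and $Y$, let $a(X,Y)$ be the number of neighbors of $c_X$ in $Y$, and let $b(X,Y)$ be the number of leaves of $X$ adjacent to $c_Y$. Set $a(X,X)=b(X,X)=0$. A neighbor of $c_X$ in $Y$ is either $c_Y$ or a leaf of $Y$, and also $b(X,Y)\leq a(Y,X)$. Therefore,
\begin{equation}\label{eq:sym}
\max\{a(X,Y),\,b(X,Y)\}\leq g(X,Y):=a(Y,X)+b(Y,X).
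\end{equation}
When the second argument of $a$, $b$ or $g$ is a family of stars, we sum over its members. For a needy star $X$, let $d_X=a(X,\calX)=d(c_X)-(|X|-1)$. By the definition of neediness, (S1) and (S2),
\begin{equation}\label{eq:needy}
d_X\geq\frac{d(c_X)}2\geq\frac{D|X|}2,\qquad
b(X,\calX)\leq D(|X|-1)\leq\frac{d_X}{50},\qquad
a(X,Y),\,b(X,Y)\leq2|X|
\end{equation}
for every star $Y$. For a family $B$ of stars, let $\|B\|$ be its number of nodes and $h(B)$ its number of heavy nodes.

A {\em block} is a pair $(B,m)$, where $B\subseteq\calX$ and $m\in[s,N]$ is an integer, the intended size of $B$. Its {\em scale} is $r=m/s\geq1$. We associate with the block the parameters
\[
\gamma=10^{-3}\cdot(10/11)^{\lfloor\log_{3/2}r\rfloor},\qquad
\varepsilon=\frac1{50}+\gamma,\qquad
\mu_X=\frac mN\,d_X\quad\text{for needy }X\in B.
\]
Thus, $\mu_X$ is the proportional share of the neighbors of $c_X$ for a family of size $m$. Since $1.1^4<3/2$, and by \eqref{eq:needy} and $N\leq3n$, we have
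\begin{equation}\label{eq:scale}
10^{-3}r^{-1/4}\leq\gamma\leq10^{-3}
\qquad\text{and}\qquad
\mu_X\geq Ar|X|/6.
\end{equation}
The {\em error} of a needy star $X\in B$ is the smallest $e_X\geq0$ such that
\[
|a(X,B)-\mu_X|\leq\varepsilon\mu_X+e_X
\qquad\text{and}\qquad
b(X,B)\leq\varepsilon\mu_X+e_X.
\]
Let $\zeta=10^{-11}$. The block is {\em good} if:
\begin{itemize}
\item[(G1)] $a(X,B)\geq\mu_X/10$ for every needy $X\in B$.
\item[(G2)] The errors of the needy stars of $B$ sum to at most $\zeta sr^{-20}$.
\item[(G3)] $\big|\|B\|-m\big|\leq\gamma m$ and $|h(B)-\theta m|\leq\gamma m$. Moreover, $\|B\|=m$ if $\theta\geq0.9$.
\end{itemize}
Condition (G1) allows no exceptions and has the same constant at every scale. The other two conditions become weaker as the scale decreases.

\begin{lemma}\label{lem:split}
Let $(B,m)$ be a good block, and let $m=m_1+m_2$ for integers $m_1,m_2\geq\max\{s,m/3\}$. One can partition $B$ in expected polynomial time into $B_1$ and $B_2$ so that $(B_1,m_1)$ and $(B_2,m_2)$ are good.
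\end{lemma}

\begin{proof}
The symbols $r,\gamma,\varepsilon,\mu_X,e_X$ refer to $(B,m)$. Let $\eta=\gamma/100$. For $i\in\{1,2\}$, let $p_i=m_i/m\in[1/3,2/3]$ and $t_i(X)=p_i\mu_X/10$; the latter is what (G1) requires of a needy star $X\in B_i$. For a family $Q$ of needy stars, write $\mu(Q)=\sum_{X\in Q}\mu_X$.

\medskip\noindent
\underline{Step 1: A random tripartition.}
Put each star of $B$ independently into $R_0$, $R_1$ or $R_2$, with probabilities $\pi_0=2\eta$, $\pi_1=p_1-\eta$ and $\pi_2=p_2-\eta$, respectively. For a needy $X\in B$, let $\delta_X$ be the smallest number that is at least $e_X$ and satisfies
\begin{equation}\label{eq:delta}
|a(X,R_j)-\pi_j\mu_X|\leq(\pi_j\varepsilon+\eta)\mu_X+\delta_X,
\qquad
b(X,R_j)\leq(\pi_j\varepsilon+\eta)\mu_X+\delta_X
\end{equation}
for all $j\in\{0,1,2\}$. Let $\Delta=\sum_X\delta_X$.

We always have $\delta_X\leq2\mu_X+e_X$, so $\delta_X\leq3e_X$ if $e_X>\mu_X$. Suppose instead that $e_X\leq\mu_X$. Then $a(X,B)$, $b(X,B)$ and $\delta_X$ are at most $3\mu_X$. Moreover, $\delta_X=e_X$ unless one of the six variables $a(X,R_j)$, $b(X,R_j)$ deviates from its mean by more than $\eta\mu_X$. Each of these variables is a weighted sum of independent indicators, and by \eqref{eq:needy} the squared weights sum to at most $6|X|\mu_X$. Writing $y=\mu_X/|X|$, Hoeffding's inequality bounds the probability that any of the six deviates by $12\exp(-\eta^2y/3)$. In both cases,
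\[
\mathbb E[\delta_X]\leq3e_X+36\,|X|\,y\exp(-\eta^2y/3).
\]
By \eqref{eq:scale},
\[
y\exp(-\eta^2y/3)\leq\frac6{\eta^2}\exp(-\eta^2y/6)
\leq6\cdot10^{10}\sqrt r\,\exp\!\big(-10^{-10}A\sqrt r/36\big).
\]
For large $A$, this is at most $\zeta r^{-21}/72$ simultaneously for all $r\geq1$. Since $\|B\|\leq2sr$, (G2) now gives $\mathbb E[\Delta]\leq4\zeta sr^{-20}$. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{eq:Delta}
\Delta\leq16\zeta sr^{-20}.
\end{equation}

Each of the six variables $\|R_j\|$ and $h(R_j)$ has variance at most $M\|B\|\leq2Mm$. By Chebyshev's inequality, each of the bounds
\begin{equation}\label{eq:sizes}
\big|\|R_j\|-\pi_j\|B\|\big|\leq\frac{\eta m}{100},
\qquad
|h(R_j)-\pi_jh(B)|\leq\frac{\eta m}{100}
\end{equation}
fails with probability at most $2\cdot10^4M/(\eta^2m)\leq2\cdot10^{14}/A$. Hence, \eqref{eq:Delta} and \eqref{eq:sizes} all hold with probability at least $1/2$. We repeat the experiment until they do.

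\medskip\noindent
\underline{Step 2: Removing poorly supported stars.}
For $i\in\{1,2\}$, start with $K_i=R_i$, and repeatedly remove from $K_i$ a needy star $X$ with $a(X,K_i)<t_i(X)$. From now on, $K_i$ denotes the final family and $P_i=R_i\setminus K_i$.

For $X\in P_i$, let $L_X$ be the family that remained just after $X$ was removed, so that $a(X,L_X)<t_i(X)$. Applying \eqref{eq:sym} to the pairs in which $Y$ was removed before $X$, we obtain
\begin{align*}
\sum_{X\in P_i}a(X,R_i)
&=\sum_{X\in P_i}a(X,L_X)+\sum_{Y\in P_i}\ \sum_{X\in P_i\cap L_Y}a(X,Y)\\
&\leq2\sum_{X\in P_i}t_i(X)+\sum_{Y\in P_i}b(Y,R_i).
\end{align*}
Since $\varepsilon\leq0.021$ and $\eta\leq10^{-5}$, \eqref{eq:delta} implies that every needy $X\in B$ satisfies
\begin{equation}\label{eq:crude}
a(X,R_i)\geq0.95\,p_i\mu_X-\delta_X,
\qquad
b(X,R_i)\leq0.05\,p_i\mu_X+\delta_X.
\end{equation}
Consequently, $0.7\,p_i\,\mu(P_i)\leq2\sum_{X\in P_i}\delta_X$, which yields $\mu(P_1\cup P_2)\leq9\Delta$.

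For any family $Q'\subseteq B$ of needy stars, the definition of the errors gives
\begin{equation}\label{eq:out}
\sum_{X\in B}g(X,Q')=\sum_{Y\in Q'}\big(a(Y,B)+b(Y,B)\big)\leq2\mu(Q')+2\Delta.
\end{equation}
Let $P_0$ consist of the needy stars $X\in R_0$ with $a(X,K_i)<t_i(X)$ for some $i\in\{1,2\}$. By \eqref{eq:crude}, each of them has $a(X,P_1\cup P_2)\geq\mu_X/4-\delta_X$. Summing and using \eqref{eq:sym} and \eqref{eq:out}, we get $\mu(P_0)\leq4(20\Delta+\Delta)=84\Delta$. Let $Q=P_0\cup P_1\cup P_2$. By \eqref{eq:scale}, \eqref{eq:Delta} and $\eta m\geq10^{-5}s$,
\begin{equation}\label{eq:Q}
\|Q\|\leq\mu(Q)\leq100\Delta\leq\frac{\eta m}{100}.
\end{equation}

\medskip\noindent
\underline{Step 3: Forming the two sides.}
Side $i$ will contain $K_i$. Hence, the needy stars of $K_i$ will satisfy (G1), and the needy stars of $F=R_0\setminus P_0$ will satisfy it on either side.

We {\em pin} all stars of $F$ that have at least two nodes. For each $X\in Q$, we also pin $\lceil\mu_X/10\rceil$ one-node stars of $F$ adjacent to $c_X$, or all of them if there are fewer. At most $\mu(Q)$ one-node stars are pinned. Let $F'$ be the family of unpinned stars of $F$. For every $X\in Q$,
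\[
a(X,B\setminus F')\geq\mu_X/10=t_1(X)+t_2(X).
\]
Indeed, either the pinned stars supply that many neighbors, or $c_X$ has no neighbor in $F'$ and (G1) for $B$ applies.

Put $K_1$ and the pinned stars on side 1, and put $K_2$ and $Q$ on side 2. As long as some $X\in Q$ on side 2 has $a(X,\text{side 2})<t_2(X)$, move it to side 1. At that moment $a(X,\text{side 1})\geq t_1(X)$, and side 1 never loses a star. When the process stops, all stars of $Q$ meet the requirement of their side.

It remains to place $F'$. If $\theta<0.9$, put it on side 1. If $\theta\geq0.9$, then $\|B\|=m$ and $B$ has at most $0.101m$ light nodes. By \eqref{eq:sizes}, $R_0$ has at most $0.222\,\eta m$ light nodes. Since leaves are light, the stars of $R_0$ with at least two nodes have at most $0.444\,\eta m$ nodes in total. By \eqref{eq:sizes} and \eqref{eq:Q}, the number of nodes on side $i$ is at most
\[
(p_i-\eta)m+0.01\,\eta m+0.444\,\eta m+0.02\,\eta m<m_i.
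\]
As $F'$ consists of one-node stars, we can distribute it so that side $i$ has exactly $m_i$ nodes.

\medskip\noindent
\underline{Step 4: The new blocks are good.}
Let $B_i$ be side $i$. We have already established (G1) and the last part of (G3). By construction,
\begin{equation}\label{eq:sandwich}
R_i\setminus Q\subseteq B_i\subseteq R_i\cup R_0\cup Q.
\end{equation}
The block $(B_i,m_i)$ has scale $r_i\leq2r/3$. So, its parameters satisfy $\gamma_i\geq1.1\gamma=\gamma+10\eta$ and $\varepsilon_i\geq\varepsilon+10\eta$, and the proportional share of a needy star $X\in B_i$ is $p_i\mu_X$. By \eqref{eq:sym}, \eqref{eq:delta} and \eqref{eq:sandwich}, both $|a(X,B_i)-p_i\mu_X|$ and $b(X,B_i)$ are at most
\[
(p_i\varepsilon+3.1\eta)\mu_X+2\delta_X+g(X,Q)
\leq\varepsilon_i\,p_i\mu_X+2\delta_X+g(X,Q).
\]
Thus, the new error of $X$ is at most $2\delta_X+g(X,Q)$. By \eqref{eq:out}, \eqref{eq:Q} and \eqref{eq:Delta}, the new errors sum to at most
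\[
204\Delta\leq3264\,\zeta sr^{-20}\leq\zeta sr_i^{-20},
\]
since $(3/2)^{20}>3300$. This proves (G2).

Finally, \eqref{eq:sizes}, \eqref{eq:Q} and \eqref{eq:sandwich} show that $\|B_i\|$ and $h(B_i)$ differ from $p_i\|B\|$ and $p_ih(B)$, respectively, by at most $2\eta m\leq6\eta m_i$. Hence, they differ from $m_i$ and $\theta m_i$ by at most $(\gamma+6\eta)m_i\leq\gamma_im_i$. This completes (G3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Write each $N_\ell$ as a sum of integers in $[s,2s)$, and collect all the summands in one list. Any list of at least two such integers, with sum $m$, can be divided into two lists with sums in $[m/3,2m/3]$. Indeed, every entry is less than $2m/3$. If some entry is at least $m/3$, take it alone. Otherwise, take entries until their sum first reaches $m/3$.

The block $(\calX,N)$ is good, because $a(X,\calX)=\mu_X$ for every needy $X$ and all errors are $0$ by \eqref{eq:needy}. Divide the list recursively, and apply Lemma~\ref{lem:split} at each division. After fewer than $N$ applications, we have one good block for each summand. Let class $\ell$ be the union of the blocks of the summands of $N_\ell$. Summing (G3) over these blocks gives (P2) and (P3). By (G1) and \eqref{eq:needy}, the center of a needy star $X$ has at least
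\[
\frac{s\,d_X}{10N}\geq\frac{d(c_X)}{60\kappa}\geq\frac{d(c_X)}{100D}>0
\]
neighbors in its class, which gives (P1).
\end{proof}

\subsection{Placing the Agents}

A class may have more nodes than its type has agents. The next lemma shows that a small part of the class provides enough friends for all its nodes of large degree. The proof is the usual sampling argument for dominating sets \citep{alon}. Let $\beta=10^8D$.

\begin{lemma}\label{lem:support}
For every $\ell\in[k]$, one can compute in expected polynomial time a set $S_\ell\subseteq V_\ell\cap W$ with $|S_\ell|\leq n_\ell/20$ such that:
\begin{itemize}
\item[(a)] Every node of $S_\ell$ has a neighbor in $S_\ell$.
\item[(b)] Every $v\in V_\ell\cap W$ with $d(v)\geq\beta$ has at least $d(v)/\beta$ neighbors in $S_\ell$.
\item[(c)] The center of every full star of class $\ell$ belongs to $S_\ell$ and has at least $n/\beta$ neighbors in $S_\ell$.
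\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho=10^{-3}$, and let $f(v)$ be the number of neighbors of $v$ in $V_\ell$. Select each node of $V_\ell\cap W$ independently with probability $\rho$. Call $v\in V_\ell$ {\em deficient} if $f(v)\geq10^6$ and fewer than $\rho f(v)/2$ of its neighbors were selected. By the Chernoff bound, this has probability at most $\exp(-\rho f(v)/8)$. Now also select all neighbors in $V_\ell$ of the deficient nodes. Since $f\exp(-\rho f/8)\leq\rho$ for $f\geq10^6$, the expected number of selected nodes is at most $2\rho|V_\ell|$. We repeat the experiment until this number is at most $4\rho|V_\ell|$.

If $d(v)\geq\beta$, then (P1) gives $f(v)\geq d(v)/(100D)\geq10^6$. So, $v$ has at least $f(v)/2000\geq d(v)/\beta$ selected neighbors, and (b) holds. For (a), add one neighbor in $V_\ell$ of each selected node; it exists by (P1). For (c), add the center and $\lceil\rho M\rceil$ leaves of each full star of the class. This preserves (a), suffices because $\rho M\geq n/(2000D)$, and adds at most $3\rho M$ nodes per full star. In total, $|S_\ell|\leq11\rho|V_\ell|\leq n_\ell/20$ by (P2) and $N_\ell\leq3n_\ell$.
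\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct a $(\beta+k+1)$-approximate equilibrium. This suffices, since $\beta+k+1\leq(10^8A+2)\kappa$. There are two cases.

\medskip\noindent
\underline{Case (1): $|W|\geq1.01n$, or both $|W|\geq n$ and $\theta\geq0.9$.}
There are no dummy nodes. We have $|V_\ell|\geq n_\ell$ for every $\ell$, either by (P3) or because (P2) gives $|V_\ell|\geq0.999(1.01n_\ell-1)\geq n_\ell$. Start with $U_\ell=S_\ell$. While $|U_\ell|\leq n_\ell-2$, add a new node of $V_\ell$ together with one of its neighbors in $V_\ell$. We end with $|U_\ell|\in\{n_\ell-1,n_\ell\}$, and we fill $U_\ell$ with agents of type $\ell$.

At most one agent of each type is left. We place these agents one after the other, each at an empty node of $G$ that maximizes her utility given the agents placed so far.

By construction and Lemma~\ref{lem:support}, the agent at a node $v\in U_\ell$ is adjacent to at least $\max\{1,d(v)/\beta\}$ friends. She is adjacent to at most $d(v)+k$ agents, so her utility is at least $1/(\beta+k+1)$.

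Now consider one of the agents who were left. When she was placed, she chose a best empty node. At most $k-1$ agents arrived later, all of them enemies. They reduce her utility by a factor of at most $k$, and they do not increase the utility she would get at any other node. Hence, she is $k$-stable.

\medskip\noindent
\underline{Case (2): $|W|<1.01n$, and either $|W|<n$ or $\theta<0.9$.}
Now (S3) applies. Let
\[
U_\ell=S_\ell\cup\{v\in V_\ell\cap W:\ d(v)\geq\beta\}.
\]
We claim that $|U_\ell|\leq n_\ell$. If $\theta\geq0.9$, then $N=n$, and $|V_\ell|=n_\ell$ by (P3). If $\theta<0.9$, then, since the nodes of $U_\ell\setminus S_\ell$ are heavy, (P2) gives
\[
|U_\ell|\leq n_\ell/20+0.901\,(1.01n_\ell+1)\leq n_\ell.
\]
Fix agents of type $\ell$ at all nodes of $U_\ell$, and place the other agents using Lemma~\ref{lem:complete}.

By Lemma~\ref{lem:support}(c), the center of every full star hosts a fixed agent with utility at least $1/\beta$. By (S3), any other node $v\in W$ has degree exactly $d(v)$ in $G$. A fixed agent at such a node is adjacent to at least $\max\{1,d(v)/\beta\}$ friends, so her utility is at least $1/(\beta+1)$.

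Finally, every node outside $\bigcup_\ell U_\ell$ has degree less than $\beta$ in $G$. For a node of $W$, this follows from the previous paragraph and the definition of $U_\ell$. A node outside $W$ is adjacent only to centers of full stars, and there are at most $|W|/M\leq4D<\beta$ of these. By Lemma~\ref{lem:complete}, an agent who is not fixed therefore either has utility at least $1/(\beta+1)$, or would get utility $0$ at every empty node. In both cases she is $(\beta+1)$-stable.

\medskip
All steps take expected polynomial time, and the theorem follows.
\end{proof}

\section{Conclusion and Possible Extensions}

Modified Schelling games with two or more types need not have equilibria. For balanced jump games on arbitrary graphs, the best possible stability guarantee is a factor of $\Theta(k)$, under both the modified and the classical utility function.

The main question that we leave open concerns very unbalanced games. Our bound is $O(k)$ whenever the sizes of the types are within a constant factor of each other, but it deteriorates in the presence of a tiny minority. We do not know whether a factor depending only on $k$ is achievable for arbitrary sizes, even for $k=2$. Our approach gives most agents who could gain a utility of $\Omega(s/n)$, and on a clique the smallest type cannot get more than $s/n$. A better bound would therefore have to control the value of the empty nodes as well.

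It would also be interesting to find the exact factor for balanced games with two types, which we only know to be a constant greater than $1$. Finally, our assignments are constructed centrally, and one may ask whether a natural dynamics reaches an $O(k)$-approximate equilibrium in balanced games on arbitrary graphs.

\end{document}
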